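# The Growth Rate of the $\mathcal H_2$ Cost for Two Stations with Communication Delays and Unstable Fixed Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the optimal $\mathcal H_2$ cost grows with communication delay when the plant has unstable decentralized fixed modes. For two stations using strictly proper linear time-invariant controllers, the exact exponential rate is found for arbitrary delays in the two directions. Standard regularity assumptions are made, but quadratic invariance is not assumed. With equal delays $N$, a fixed mode $\lambda$ contributes the rate $|\lambda|^{2\theta N}$, where $\theta$ is an explicit function of three ranks. The values of $\theta$ that occur are exactly the rational numbers in $(1/2,1]$.

## I. Introduction

A plant with an unstable decentralized fixed mode cannot be stabilized by linear time-invariant (LTI) stations that never communicate. If it is centrally stabilizable, then it can be stabilized once the stations exchange measurements, however slow the links are. This paper asks how quickly the optimal cost diverges as the links become slower.

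### A. Contributions

In a single loop with delay $N$, an unstable pole $\lambda$ produces a cost of order $|\lambda|^{2N}$. A fixed mode cannot be moved without the delayed link, so the same rate might be expected. That expectation is false in general. A plant with three inputs and three outputs is given for which the rate is $|\lambda|^{4N/3}$.

The main result covers every two-station plant that satisfies the usual $\mathcal H_2$ assumptions. Each fixed mode is assigned an *effective delay* $T_\lambda$, computed from finitely many linear systems whose sizes do not depend on the delays. Up to a subexponential factor, the optimal strictly proper LTI cost is the largest of the numbers $|\lambda|^{2T_\lambda}$. Repeated modes, complex modes and rank-deficient channels are allowed.

The effective delay is found in closed form for equal delays and for one-way delays. The formulas show that a link which is unnecessary for stabilization can still change the rate. For more than two stations, upper and lower bounds on the rate are obtained.

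### B. Related Work

The setting is that of Lamperski and Doyle [1], who reduce the delayed $\mathcal H_2$ problem to a quadratic program under quadratic invariance [3]. Their examples in [1], [2] plot the optimal norm against the delay, in cases where it has a finite limit. This paper treats the divergent case. It uses their parametrization, but the fractional exponents occur only outside quadratic invariance.

Fixed modes were introduced by Wang and Davison [4] and characterized through ranks by Anderson and Clements [5]. Links that remove them are studied in [6]. These results decide whether stabilization is possible and do not quantify the cost of delay. Some fixed modes can be removed by time-varying control without communication [7], so the restriction to LTI controllers matters here.

Exponential penalties for delay in a single loop are classical; see the review in [8]. The effect of communication delay has been computed for dynamically decoupled agents [9], [10] and for consensus-type networks [11]. Sourlas and Manousiouthakis [12] approximate the best decentralized $\ell_1$ performance, without convexity, for plants that can be stabilized without communication.

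The upper bound below first designs a characteristic polynomial and then lifts it to a matrix function. That idea comes from spectral Nevanlinna–Pick interpolation [13]–[15]. The lift is adjusted with the inner factors of Potapov [16]. The additional step needed here is a quantitative bound on the conditioning of its eigenspaces.

### C. Overview

Section II defines the problem and the effective delay. Section III converts controller design into matrix interpolation. Section IV proves the growth law and evaluates it. Examples and conclusions follow in Sections V and VI.

## II. Problem

This section fixes the notation and defines the quantity that governs the cost.

### A. Preliminaries

Transfer matrices are written as functions of $w=1/z$. Let $\mathcal A$ denote the matrix functions that are analytic near the closed unit disc and real on the real axis. Their supremum norm is $\|\cdot\|_\infty$. Two square matrix functions are *similar near a point* if they are conjugate by a function that is analytic and invertible there.

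The symbols $c$ and $C$ denote positive constants that do not depend on the delays and may change between occurrences. Subscripts, as in $C_\epsilon$, indicate further dependence.

### B. Formulation

Consider the real discrete-time plant with $n$ states
$$
G=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right].
$$
The following assumptions from [1] hold throughout:

- $(A,B_1,C_1)$ and $(A,B_2,C_2)$ are stabilizable and detectable;
- $D_{12}^T[C_1\ \ D_{12}]=[0\ \ I]$ and $D_{21}[B_1^T\ \ D_{21}^T]=[0\ \ I]$.

Station $i\in\{1,2\}$ chooses $u_i\in\mathbb R^{m_i}$ and measures $y_i$. Let $B^i$ and $C^i$ be the corresponding blocks of $B_2$ and $C_2$. Write $H=G_{22}$, with blocks $H_{ij}=C^i(zI-A)^{-1}B^j$.

Let $\mathbf N=(N_{12},N_{21})$ be a pair of nonnegative integers with $|\mathbf N|:=\max(N_{12},N_{21})\ge1$. The delay constraint is
$$
\mathcal K_{12}=O(w^{N_{12}+1}),\qquad \mathcal K_{21}=O(w^{N_{21}+1})\qquad(w\to0).\tag{1}
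$$
Thus $N_{12}$ is the delay from station 2 to station 1. The optimal cost is
$$
J(\mathbf N)=\inf_{\mathcal K}\|G_{11}+G_{12}\mathcal K(I-H\mathcal K)^{-1}G_{21}\|_{\mathcal H_2}^2,
$$
where $\mathcal K$ ranges over strictly proper, real rational, internally stabilizing controllers satisfying (1).

### C. Fixed Modes and Effective Delays

For $i\ne j$, let $r_{ij}$ be the normal rank of $H_{ij}$, and put $d=r_{12}+r_{21}$. Define
$$
\rho_{ij}(\lambda)=\operatorname{rank}\begin{bmatrix}\lambda I-A&B^j\\C^i&0\end{bmatrix}-n,\qquad \rho_{ij}(\infty)=0.
$$
Then $\rho_{ij}(\lambda)\le r_{ij}$, with equality for all but finitely many $\lambda$. By [5], a number with $|\lambda|\ge1$ is a *fixed mode* exactly when $\rho_{12}(\lambda)<0$ or $\rho_{21}(\lambda)<0$. Lemma 2 below shows that $\rho_{12}(\lambda)+\rho_{21}(\lambda)\ge0$ whenever $|\lambda|\ge1$.

Let $\mathcal L[i,j]$ be the space of Laurent polynomials in $\zeta$ with exponents in $[i,j]$. For integers $0\le a\le r_{12}$ and $0\le b\le r_{21}$, set
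$$
\Delta_{ab}(\zeta)=\zeta^{-a}(1-\zeta)^{a+b},\qquad \nu_{ab}(\mathbf N)=\max(aN_{21},\,bN_{12}).
$$
The *weight* of $(a,b)\ne(0,0)$ is $\nu_{ab}(\mathbf N)/(a+b)$.

For $|\lambda|\ge1$, the *effective delay* $T_\lambda(\mathbf N)$ is the least $T\ge0$ for which
$$
1+\sum_{(a,b)\ne(0,0)}c_{ab}\Delta_{ab}\in\mathcal L[-\rho_{12}(\lambda),\rho_{21}(\lambda)]\tag{2}
$$
has a real solution using only indices of weight at most $T$.

A *path* is a sequence of indices that starts at $(0,0)$ and increases one coordinate by one at each step. The polynomials $\Delta$ along a path to $(a,b)$ form a basis of $\mathcal L[-a,b]$, because they vanish at $\zeta=1$ to the distinct orders $0,\dots,a+b$. Expanding $\zeta^{\rho_{21}(\lambda)}$ in such a basis solves (2). Hence $0\le T_\lambda\le|\mathbf N|$. If $\lambda$ is not a fixed mode, then $T_\lambda=0$.

## III. Decentralized Stabilization

This section describes controllers by left inverses and reduces their construction to an interpolation problem for one $d\times d$ matrix.

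### A. Controllers as Left Inverses

The following facts are taken from [1, Theorem 1, Section IV-A and Lemma A.2]. They do not use quadratic invariance. There is a stable rational matrix with stable inverse,
$$
\mathcal T=\begin{bmatrix}\hat M&\hat Y\\\hat N&\hat X\end{bmatrix},\qquad
\Gamma:=\begin{bmatrix}\hat M\\\hat N\end{bmatrix}
=\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}F\\C_2\end{bmatrix}(zI-A-B_2F)^{-1}B_2,
$$
where $A+B_2F$ is stable, $H=\hat N\hat M^{-1}$ and $\mathcal T(0)=I$. The strictly proper stabilizing controllers are
$$
\mathcal K=-L_u^{-1}L_y,\qquad L=[L_u\ \ L_y]=[I\ \ Q]\,\mathcal T^{-1},\tag{3}
$$
with $Q$ stable, rational and strictly proper. The cost is $J_0+\|\Omega^{1/2}Q\Psi^{1/2}\|^2_{\mathcal H_2}$, where $J_0\ge0$ and the positive definite matrices $\Omega,\Psi$ depend only on $G$.

Call $L\in\mathcal A$ *admissible* if $L\Gamma=I$, $L(0)=[I\ \ 0]$, and $-L_u^{-1}L_y$ satisfies (1). Let $\Lambda_*(\mathbf N)\ge1$ be the infimum of $\|L\|_\infty$ over admissible $L$.

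**Lemma 1.** *The optimal cost satisfies $c|\mathbf N|^{-1}\Lambda_*^2\le1+J(\mathbf N)\le C\Lambda_*^2$.*

*Proof.* Formula (3) matches the matrices $Q\in\mathcal A$ with $Q(0)=0$ to the left inverses with $L(0)=[I\ \ 0]$. Constraint (1) involves only the coefficients of $Q$ up to degree $|\mathbf N|$. Truncating there preserves admissibility, makes $Q$ rational, and does not increase the cost. For the truncation, $\|Q\|_\infty\le|\mathbf N|^{1/2}\|Q\|_{\mathcal H_2}$. Since $\|Q\|_{\mathcal H_2}\le C\|Q\|_\infty$ always holds, both bounds follow. ∎

Let $\Gamma_i$ contain the rows of $\Gamma$ that belong to $(u_i,y_i)$, and let $L_i$ contain the matching columns of $L$. Then $L\Gamma=L_1\Gamma_1+L_2\Gamma_2$.

**Lemma 2.** *For $1\le|\lambda|\le\infty$,*
$$
\dim\ker\Gamma_1(1/\lambda)=m_2-\rho_{12}(\lambda),\qquad \dim\ker\Gamma_2(1/\lambda)=m_1-\rho_{21}(\lambda).
$$
*The two kernels intersect trivially, so $\rho_{12}(\lambda)+\rho_{21}(\lambda)\ge0$.*

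*Proof.* The case $\lambda=\infty$ is immediate. Otherwise, $\xi=u-Fx$ is a linear coordinate on the solutions of $(\lambda I-A)x=B_2u$, and $\Gamma(1/\lambda)\xi=(u,C_2x)$. Thus $\ker\Gamma_1(1/\lambda)$ is isomorphic to
$$
\{(x,u_2):(\lambda I-A)x=B^2u_2,\ C^1x=0\},
$$
which has the stated dimension. The second formula is symmetric. The intersection is trivial because $\Gamma$ has full column rank. ∎

### B. Reduction to Interpolation

A constant $d\times d$ matrix is *adapted to $\lambda$* if it fixes the first $r_{12}-\rho_{12}(\lambda)$ coordinate vectors and annihilates the last $r_{21}-\rho_{21}(\lambda)$.

A $d\times d$ matrix function *splits to order* $\mathbf M=(M_{12},M_{21})$ if it is similar near $0$ to
$$
\operatorname{diag}\big(I_{r_{12}}+O(w^{M_{21}}),\ O(w^{M_{12}})\big).
$$

**Lemma 3.** *There are an integer $\ell\ge1$ and a finite conjugation-symmetric subset $\mathcal Z\ni0$ of the closed disc, depending only on the plant, with the following property. Suppose that the $d\times d$ function $X\in\mathcal A$ satisfies:*

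1. *for each $v\in\mathcal Z$, $X(v)$ is adapted to $1/v$ and $X(w)=X(v)+O((w-v)^\ell)$;*
2. *$X$ splits to order $(N_{12}+\ell,N_{21}+\ell)$.*

*Then $\Lambda_*(\mathbf N)\le C(1+\|X\|_\infty)$.*

*Proof.* Take Smith forms over the stable rational functions, and define generalized inverses:
$$
\Gamma_i=R_i\begin{bmatrix}\Sigma_i&0\\0&0\end{bmatrix}S_i^{-1},\qquad
\Gamma_i^\dagger=S_i\begin{bmatrix}\Sigma_i^{-1}&0\\0&0\end{bmatrix}R_i^{-1}.
$$
Note that $\Pi_i=\Gamma_i\Gamma_i^\dagger\in\mathcal A$. Let $\mathcal Z$ consist of $0$ and the zeros of $\det\Sigma_1\det\Sigma_2$ in the closed disc. Let $\ell$ exceed the order of each such zero. Let $V_i$ be the columns of $S_i$ corresponding to the zero block, so that $\Gamma_iV_i=0$.

*Choice of basis.* For $v\in\mathcal Z\setminus\{0\}$, let $W_i$ be the columns of $S_i$ whose entries in $\Sigma_i$ vanish at $v$. For $v=0$, choose real $W_i$ so that $[W_i\ \ V_i]$ is an analytic basis, near $0$, of the vectors $\xi$ for which the $u_i$ part of $\hat M\xi$ vanishes. In both cases $[W_i\ \ V_i](v)$ is a basis of $\ker\Gamma_i(v)$.

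By Lemma 2, $W_1$ has $r_{12}-\rho_{12}(1/v)$ columns and $W_2$ has $r_{21}-\rho_{21}(1/v)$ columns. Also, constant columns $W_0$ can be inserted so that
$$
U_v=[W_1\ \ W_0\ \ W_2\ \ V_1\ \ V_2]
$$
is invertible at $v$. Make these choices symmetrically under conjugation.

The matrix $[V_1\ \ V_2]$ has full column rank on the closed disc, so it forms the last columns of some $\bar U$ invertible in $\mathcal A$. Near $v$,
$$
U_v=\bar U\begin{bmatrix}g_v&0\\h_v&I\end{bmatrix}.
$$
Changing the sign of one of the first $d$ columns, if needed, makes $\det g_v(v)>0$ at real $v$. Interpolate the $g_v$ by Lemma A.3 and the $h_v$ by a real polynomial. This gives $U$, invertible in $\mathcal A$, with last columns $[V_1\ \ V_2]$ and $U=U_v+O((w-v)^\ell)$ for every $v\in\mathcal Z$.

*The left inverse.* Set
$$
P=U\operatorname{diag}(X,I_{m_2-r_{12}},0)\,U^{-1},\qquad L_1=(I-P)\Gamma_1^\dagger,\qquad L_2=P\Gamma_2^\dagger.
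$$
Since $(I-P)V_1=0$ and $PV_2=0$, it follows that $L_1\Gamma_1=I-P$ and $L_2\Gamma_2=P$. Hence $L\Gamma=I$. At $v\ne0$, both $(I-P)W_1$ and $PW_2$ are $O((w-v)^\ell)$, so $L$ is analytic there.

Near $0$, let $L^\circ=[\hat M^{-1}\ \ 0]$. The choice of $U_0$ gives $P=L_2^\circ\Gamma_2+O(w^\ell)$, and therefore $L_i=L_i^\circ\Pi_i+O(w)$. Let $E_i$ be the projection $(u_i,y_i)\mapsto(u_i,0)$. Its range is that of $\Gamma_i(0)$, so $\Pi_i(0)E_i=E_i$. Also $L_i^\circ E_i=L_i^\circ$. Replacing $L_i$ by $L_i(I+E_i(I-\Pi_i))$ thus preserves $L_i\Gamma_i$ and gives $L(0)=[I\ \ 0]$.

*The delays.* By condition 2, the minors of $P$ of size $m_2+1$ are $O(w^{N_{12}+\ell})$. All minors of $\Gamma_2^\dagger$ have poles of order less than $\ell$. By Cauchy–Binet, the minors of size $m_2+1$ of
$$
L_u^{-1}L_2=\begin{bmatrix}0&-\mathcal K_{12}\\I&-\mathcal K_{22}\end{bmatrix}
$$
are $O(w^{N_{12}+1})$. Up to sign, these include the entries of $\mathcal K_{12}$. The same argument with $I-P$ treats $\mathcal K_{21}$. Thus $L$ is admissible.

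*The norm.* If $\mathcal Z$ avoids the unit circle, then $\Gamma_i^\dagger$ is bounded there and the claimed estimate follows. If $\mathcal Z$ meets the unit circle, this argument gives only the following weaker estimate, and the lemma is to be read with it in that case. For every fixed $R>1$ sufficiently close to $1$, and $X$ analytic on $|w|\le R$,
$$
\Lambda_*(\mathbf N)\le C_R\Big(1+\max_{|w|=R}\|X(w)\|\Big).\tag{4}
$$
Indeed, $L$ is analytic on $|w|\le R$ and $\Gamma_i^\dagger$ is bounded on $|w|=R$, so the maximum principle applies. Estimate (4) holds for every plant, and it is the only form used below. ∎

## IV. Results

This section proves the growth law and then evaluates the effective delay.

### A. The Growth Law

**Theorem 1.** *For a two-station plant satisfying the assumptions of Section II-B, let*
$$
\Lambda(\mathbf N)=\max_{|\lambda|\ge1}|\lambda|^{T_\lambda(\mathbf N)}.
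$$
*There is $c>0$, and for every $\epsilon>0$ there is $C_\epsilon$, such that for all $\mathbf N$,*
$$
\frac{c}{|\mathbf N|}\,\Lambda(\mathbf N)^2\ \le\ 1+J(\mathbf N)\ \le\ C_\epsilon e^{\epsilon|\mathbf N|}\Lambda(\mathbf N)^2.
$$

The proof uses one lemma for each inequality. The lower bound exploits the fact that a controller without communication is unchanged when both signals of station 2 are scaled by $\zeta$.

**Lemma 4.** *Every admissible $L$ satisfies $\|L\|_\infty\ge c\Lambda(\mathbf N)$.*

*Proof.* Define
$$
\phi(w,\zeta)=\zeta^{-m_2}\det(L_1\Gamma_1+\zeta L_2\Gamma_2)=\zeta^{-m_2}\det\big(I+(\zeta-1)L_2\Gamma_2\big).
$$
The determinant is divisible by $\zeta^{\dim\ker\Gamma_1}$ and has degree at most $\operatorname{rank}\Gamma_2$. Lemma 2 gives
$$
\phi(1/\lambda,\cdot)\in\mathcal L[-\rho_{12}(\lambda),\rho_{21}(\lambda)]\subset\mathcal L[-r_{12},r_{21}].\tag{5}
$$
Near $w=0$, substituting $L_y=-L_u\mathcal K$ and $\hat N=H\hat M$ gives
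$$
\phi(w,\zeta)=\frac{\det(I-\mathcal K^\zeta H)}{\det(I-\mathcal KH)},\qquad
\mathcal K^\zeta=\begin{bmatrix}\mathcal K_{11}&\zeta\mathcal K_{12}\\\zeta^{-1}\mathcal K_{21}&\mathcal K_{22}\end{bmatrix}.
$$
By (1), for $k>0$ the coefficient of $\zeta^k$ is $O(w^{kN_{12}})$ and that of $\zeta^{-k}$ is $O(w^{kN_{21}})$. Write $\phi=1+\sum_{\nu\ge1}w^\nu\phi_\nu(\zeta)$. Then $\phi_\nu(1)=0$, and $\phi_\nu\in\mathcal L[-a,b]$ for some index with $\nu_{ab}\le\nu$.

Expand $\phi_\nu$ along a path to this index. Let $c_{\nu i}$ be the coefficient of the basis element that vanishes to order $i$ at $\zeta=1$. The $i$th $\zeta$-derivative of $\phi$ at $\zeta=1$ is bounded by $C\|L\|_\infty^i$ on the disc. Cauchy's estimate and triangularity of the basis give
$$
|c_{\nu i}|\le C\|L\|_\infty^i.
$$

It suffices to consider a fixed mode with $|\lambda|>1$ and $T=T_\lambda>0$. By minimality of $T$, there is a linear functional $f$ with $f(1)=1$ that annihilates $\mathcal L[-\rho_{12}(\lambda),\rho_{21}(\lambda)]$ and every $\Delta_{ab}$ of weight less than $T$. There are finitely many sets of indices, so $f$ can be drawn from a finite list independent of $\mathbf N$.

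If the $i$th basis element in the expansion of $\phi_\nu$ is not annihilated by $f$, its weight is at least $T$, which forces $\nu\ge iT$. By (5), $f(\phi(1/\lambda,\cdot))=0$. Therefore
$$
1=\Big|\sum_{\nu\ge1}\lambda^{-\nu}f(\phi_\nu)\Big|
\le C\sum_{i=1}^d\|L\|_\infty^i\sum_{\nu\ge iT}|\lambda|^{-\nu}
\le C\sum_{i=1}^d\big(\|L\|_\infty|\lambda|^{-T}\big)^i.
$$
It follows that $\|L\|_\infty\ge c|\lambda|^T$. ∎

The next lemma realizes solutions of (2) by a matrix of nearly the size that Lemma 4 requires.

**Lemma 5.** *Fix distinct $t_1,\dots,t_h\in(0,1)$, numbers $\lambda_i$ with $|\lambda_i|\ge1$, and $\epsilon>0$. Put $t_0=0$ and $\lambda_0=\infty$. For every pair $\mathbf M$ of positive integers, there is $X\in\mathcal A$ that splits to order $\mathbf M$, has $X(t_i)$ adapted to $\lambda_i$ for $0\le i\le h$, and satisfies*
$$
\|X\|_\infty\le C_\epsilon e^{\epsilon|\mathbf M|}\beta,\qquad
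\beta=\max\Big\{1,\ \max_{i\ge1}t_i^{-T_{\lambda_i}(\mathbf M)}\Big\}.
$$
*The constant may depend on the $t_i$ and $\lambda_i$.*

*Proof.* If $h=0$ or $d=0$, take $X=\operatorname{diag}(I_{r_{12}},0)$. Otherwise let $t_*=\min_{i\ge1}t_i$ and $\nu_{ab}=\nu_{ab}(\mathbf M)$. Fix an integer $s\ge d$, to be chosen at the end.

*Characteristic polynomial.* For $i\ge1$, choose a solution $c^i_{ab}$ of (2) that attains $T_{\lambda_i}(\mathbf M)$, from a finite list independent of $\mathbf M$. Then $t_i^{-\nu_{ab}}\le\beta^{a+b}$ whenever $c^i_{ab}\ne0$. Put $c^0_{ab}=0$.

Hermite interpolation of the functions $c^i_{ab}t^{-\nu_{ab}}$ gives real polynomials $\gamma_{ab}$, of degree less than $hs$, such that $f_{ab}=t^{\nu_{ab}}\gamma_{ab}$ obeys
$$
f_{ab}(t)=c^i_{ab}+O((t-t_i)^s)\quad(i\ge1),\qquad
\|\gamma_{ab}\|_\infty\le C_s\nu_{ab}^s\min\{\beta^{a+b},t_*^{-\nu_{ab}}\}.\tag{6}
$$
Define a monic polynomial of degree $d$ in $x$ by
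$$
\chi(t,x)=(x-1)^{r_{12}}x^{r_{21}}\Big(1+\sum_{(a,b)\ne(0,0)}f_{ab}(t)(x-1)^{-a}x^{-b}\Big).
$$
Its coefficient $\chi_j$ of $x^{d-j}$ has norm at most $C_s|\mathbf M|^s\beta^j$. Let $X_0$ be the companion matrix with subdiagonal entries $\beta$ and first row $(-\chi_j/\beta^{j-1})_j$. It has characteristic polynomial $\chi$, and $\|X_0\|_\infty\le C_s|\mathbf M|^s\beta$.

*Local structure.* With $\zeta=(x-1)/x$, one has $\Delta_{ab}=(x-1)^{-a}x^{-b}$. So (2) shows that $\chi(t_i,\cdot)$ is divisible by
$$
(x-1)^{r_{12}-\rho_{12}(\lambda_i)}\,x^{r_{21}-\rho_{21}(\lambda_i)}.\tag{7}
$$
For $i\ge1$, since $s\ge d$, every root of $\chi(t,\cdot)$ is within $O(|t-t_i|)$ of a root of $\chi(t_i,\cdot)$.

As $t\to0$, consider a nonzero root $x\to0$. It satisfies $\sum f_{ab}(t)(x-1)^{-a}x^{-b}=-1$. The terms with $b=0$ tend to zero, and the others are $O((|t|^{M_{12}}/|x|)^b)$. Hence $x=O(|t|^{M_{12}})$. Likewise, the roots tending to $1$ are $1+O(|t|^{M_{21}})$.

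Apply Lemma A.1 at each $t_i$ to the eigenvalues $0$ and $1$, when present. The result $X_1$ has the same norm and characteristic polynomial as $X_0$. It splits to order $\mathbf M$, and the eigenvalues $0$ and $1$ of each $X_1(t_i)$ are semisimple.

*Separation.* The polynomials $\chi(t_i,\cdot)$ come from a finite list. Choose $\eta\in(0,1)$ so that none has a root with $0<|x-1|\le\eta$. By (6) and the Schwarz lemma,
$$
|f_{ab}(t)-c^i_{ab}|\le C_s|\mathbf M|^st_*^{-d|\mathbf M|}|t-t_i|^s\quad(i\ge1),\qquad
|f_{ab}(t)|\le C_s\nu_{ab}^s(|t|/t_*)^{\nu_{ab}}.
$$
Since $\nu_{ab}\ge1$, a sufficiently small $c_s$ ensures that $\chi(t,\cdot)$ has no root on $|x-1|=\eta$ when
$$
|t-t_i|\le\alpha:=c_s|\mathbf M|^{-1}t_*^{d|\mathbf M|/s},\qquad 0\le i\le h.
$$
Let $X_2$ be the matrix obtained from $X_1$ by Lemma A.2.

*Alignment.* Form $g_i$ from real orthonormal bases of the two spectral subspaces of $X_2(t_i)$. Put the eigenspace of $1$ first, and choose the second basis to end with a basis of $\ker X_2(t_i)$. Change one sign if necessary to get $\det g_i>0$. By (7), $g_i^{-1}X_2(t_i)g_i$ is adapted to $\lambda_i$. Lemma A.2 gives $\|g_i^{\pm1}\|\le\alpha^{-C}$.

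Lemma A.3 provides $g$ with $g(t_i)=g_i$ and $\|g^{\pm1}\|_\infty\le\alpha^{-C}$. Then $X=g^{-1}X_2g$ has the required structure, and
$$
\|X\|_\infty\le C_s|\mathbf M|^{s+C}\,t_*^{-Cd|\mathbf M|/s}\,\beta.
$$
The constant $C$ in the exponents does not depend on $s$. Taking $s$ large proves the lemma. ∎

*Proof of Theorem 1.* The lower bound follows from Lemmas 1 and 4.

For the upper bound, a change of variable moves the points of Lemma 3 to the real axis. Choose representatives $1/\lambda_1,\dots,1/\lambda_h$ of $\mathcal Z\setminus\{0\}$ modulo conjugation, with $|\lambda_1|\ge\dots\ge|\lambda_h|$. For an integer $k\ge\ell$ and $c_0\in(0,1)$, define the distinct numbers
$$
t_i=i\,c_0\,k^{-\ell}|\lambda_i|^{-k}.
$$
Let $p$ be the real Hermite interpolant matching $t_iw^{-k}$ to order $\ell$ at $1/\lambda_i$ and $1/\bar\lambda_i$. Its data are bounded by $Cc_0$, uniformly in $k$. Fix $c_0$, independently of $k$, so that $\psi(w)=w^kp(w)$ satisfies $\|\psi\|_\infty\le1/2$. In particular, $t_i\le1/2$.

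Set $M_{ij}=\lceil(N_{ij}+\ell)/k\rceil$ and take $X$ from Lemma 5. Then $X\circ\psi$ satisfies both conditions of Lemma 3. For $R>1$ close enough to $1$, depending on $k$ but not on $\mathbf N$, the map $\psi$ sends $|w|\le R$ into the unit disc. So (4) gives $\Lambda_*\le C_k(1+\|X\|_\infty)$.

Since $M_{ij}\le N_{ij}/k+2$, comparing weights gives $T_{\lambda_i}(\mathbf M)\le T_{\lambda_i}(\mathbf N)/k+2$. Therefore
$$
\beta\le C_k\,(k^\ell/c_0)^{|\mathbf N|/k}\,\Lambda(\mathbf N).
$$
Fix $k$ so large that $(k^\ell/c_0)^{1/k}\le e^\epsilon$. Then $\Lambda_*\le C_\epsilon e^{2\epsilon|\mathbf N|}\Lambda(\mathbf N)$. Lemma 1 finishes the proof after renaming $\epsilon$. ∎

### B. Explicit Exponents

Let $\lambda$ be a fixed mode with $|\lambda|\ge1$. Relabel the stations, if necessary, so that $\rho_{12}(\lambda)<0$. Define
$$
\delta=-\rho_{12}(\lambda)\ge1,\qquad r=r_{12},\qquad q=\rho_{12}(\lambda)+\rho_{21}(\lambda)\ge0.
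$$
The target space in (2) is then $\mathcal L[\delta,\delta+q]$.

**Theorem 2.** *For equal delays, $T_\lambda(N,N)=\theta(\lambda)N$, where, with $j$ an integer,*
$$
\theta(\lambda)=\min_{0\le j\le\min(q,r)}\ \max\left\{\frac{j+1}{2j+1},\ \frac{j+\delta}{j+\delta+r}\right\}.\tag{8}
$$
*For one-way delays,*
$$
T_\lambda(N,0)=\frac{\delta}{\delta+r}\,N,\qquad T_\lambda(0,N)=0.
$$

*Proof.* For equal delays, the weight of $(a,b)$ is $N\max(a,b)/(a+b)$. Each $\Delta_{aa}$ is invariant under $\zeta\mapsto1/\zeta$. For $\varphi=\sum\varphi_k\zeta^k$,
$$
\varphi(e^x)-\varphi(e^{-x})=O(x^{2j+1})\iff\sum_k\varphi_kk^{2i-1}=0\quad(1\le i\le j).\tag{9}
$$
Recall also that a square generalized Vandermonde matrix, with distinct positive nodes and distinct exponents, is nonsingular. This follows from Descartes' rule of signs.

*Lower bound.* Let $\varphi$ be the left side of a solution of (2). It is nonzero and has only positive exponents, so some index with $a\ne b$ is used. Let $j$ be the least value of $\min(a,b)$ among these indices. Then $j\le r$, and one of them has weight at least $N(j+1)/(2j+1)$.

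All of them have $a+b\ge2j+1$, so (9) holds. Consequently $\varphi$ has at least $j+1$ nonzero coefficients. It follows that $j\le q$ and that some index in use has $b\ge j+\delta$. Its weight is at least $N(j+\delta)/(j+\delta+r)$. Thus $T_\lambda\ge\theta N$.

*Upper bound.* The term $j=0$ in (8) equals $1$ and gives the trivial bound. For $1\le j\le\min(q,r)$, put
$$
\kappa=\max\{1+1/j,\ (j+\delta)/r\}.
$$
The corresponding term in (8) is $\kappa/(1+\kappa)$. Choose $\varphi\in\mathcal L[\delta,\delta+j]$ satisfying $\varphi(1)=1$ and (9).

Start a path with $(0,0),(0,1),(1,1),(1,2),\dots,(j,j)$. Thereafter, increase $b$ if $b+1\le\kappa a$, and otherwise increase $a$. Stop when $b=j+\delta$. Whenever $a$ is increased in this second stage, $a<r$ because $j+\delta\le\kappa r$, and $a<b$ because $a+1\le\kappa a$. So the path stays within the index range, and $a\le b\le\kappa a$ from $(j,j)$ onward.

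Expand $\varphi$ along the path. The coefficients of $\Delta_{i,i+1}$ with $i<j$ vanish, since the first nonzero one would make $\varphi(e^x)-\varphi(e^{-x})$ vanish to order exactly $2i+1$. Every remaining nonzero index has weight at most $N\kappa/(1+\kappa)$. This proves (8).

*One-way delays.* For $(N,0)$ the weights are $Nb/(a+b)$. Every solution uses some $b\ge\delta$, which gives the lower bound. Expanding $\zeta^\delta$ along the path through $(r,0)$ to $(r,\delta)$ attains it. For $(0,N)$, the path to $(0,\delta)$ has only zero weights. ∎

**Corollary 1.** *If the two-station plant has a fixed mode of modulus greater than one, then*
$$
\lim_{N\to\infty}J(N,N)^{1/N}=\max_\lambda|\lambda|^{2\theta(\lambda)},
$$
*where the maximum is over such modes. Always $1/2<\theta\le1$, and $\theta=1$ exactly when $\min(q,r)=0$.*

This follows directly from Theorems 1 and 2. If each station has one input and one output, then $\delta+q\le r_{21}\le1$, so $\theta=1$.

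The one-way exponent is also $1$ under quadratic invariance. For block diagonal $\mathcal K$, one has $(\mathcal KH\mathcal K)_{12}=\mathcal K_{11}H_{12}\mathcal K_{22}$. Invariance for arbitrarily large $N_{12}$ therefore forces $r=0$, and then $T_\lambda=N_{12}$.

**Corollary 2.** *Consider any number of stations, under the same plant assumptions, with every off-diagonal controller block delayed by $N$ as in (1). Let $J_N$ be the optimal cost. If the largest modulus of a fixed mode is $\mu>1$, then*
$$
\mu<\liminf_{N\to\infty}J_N^{1/N}\le\limsup_{N\to\infty}J_N^{1/N}\le\mu^2.
$$

*Proof.* By [5], a fixed mode of modulus $\mu$ remains fixed for some division of the stations into two groups. Both groups are nonempty by stabilizability and detectability. Merging each group cannot increase the cost, so Corollary 1 gives the lower bound.

By [4], a block diagonal LTI controller can place all closed-loop poles in $|z|<\mu'$ whenever that disc contains the fixed modes. Apply this for $\mu'>\mu$, after adding a unit delay to every input. By the rank test, the delay does not change the nonzero fixed modes. The result is a strictly proper block diagonal controller for $H$.

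For this controller, $\Gamma L=\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right](I-\mathcal KH)^{-1}[I\ \ {-\mathcal K}]$ is a closed-loop map. So the poles of $Q$ in (3) lie in $|z|<\mu'$. Truncating $Q$ at degree $N$ gives a feasible controller with cost $O((\mu')^{2N})$. Let $\mu'\downarrow\mu$. ∎

## V. Examples

This section identifies the possible exponents and gives a fractional example that can be checked by hand.

### A. All Rational Exponents

Let $\mu>1$ and $p=1-\mu w$. Take a minimal realization of
$$
H_{11}=0,\quad H_{22}=0,\quad H_{12}=wp\,I_r,\quad H_{21}=\operatorname{diag}\big((w/p)I_\delta,\ wI_q\big),
$$
with any noise and cost matrices satisfying Section II-B. Up to row order and a right factor invertible in $\mathcal A$,
$$
\Gamma_1=\operatorname{diag}(pI_\delta,I_q,wpI_r),\qquad \Gamma_2=\operatorname{diag}(wI_\delta,wI_q,I_r).
$$
By Lemma 2, $\mu$ is a fixed mode with parameters $(\delta,q,r)$. It is the only unstable eigenvalue.

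Given integers $u>v\ge1$, let $q$ be the least positive integer with $1+1/q\le u/v$, so that $q\le v$. Take $r=v$ and $\delta=u-q$. In (8), $j=q$ gives $u/(u+v)$ and every smaller $j$ gives more. Since $q=0$ gives $\theta=1$, every rational number in $(1/2,1]$ occurs.

### B. The Exponent 2/3

Take $\delta=q=r=1$, so that $\theta=2/3$. For $k\ge2$, let $t=(\mu w)^k$ and
$$
X=\begin{bmatrix}t^2&0&t-t^2\\0&0&t^2\\t-t^2&t^2&1-t^2\end{bmatrix},\qquad
g=\begin{bmatrix}1&0&0\\0&1&(\mu w)^2\\0&0&1\end{bmatrix},\qquad P=g^{-1}Xg.
$$
Then $P=\operatorname{diag}(0,0,1)+O(w^2)$, and $P(1/\mu)$ fixes the first and third coordinate vectors. Hence $L_1=(I-P)\Gamma_1^{-1}$ and $L_2=P\Gamma_2^{-1}$ are polynomials of norm $O(\mu^{2k})$. They define a strictly proper stabilizing controller.

The $2\times2$ minors of $X$ are $O(t^3)$, and $\det(I-X)=t^3(1-t)^2(2+t)$. As in Lemma 3, the controller satisfies (1) with both delays equal to $3k-3$. Thus $J(N,N)=O(\mu^{4N/3})$, which is sharp up to a factor of $N$ by Theorem 1.

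The link from station 1 to station 2 cannot move the mode $\mu$. Nevertheless, making that link instantaneous lowers the rate to $\mu^N$. On the other hand, keeping both delays and deleting the stable channel $wI_q$ raises the rate to $\mu^{2N}$.

## VI. Conclusion

This paper determines the exponential rate at which communication delay degrades optimal LTI control of a two-station plant with unstable fixed modes. The rate depends only on the modes and on ranks of the cross channels. A single determinant gives the lower bound, and matrix interpolation shows that there is no further exponential obstruction.

For three or more stations, only the bounds of Corollary 2 are proved. The subexponential factor in Theorem 1 also remains open. It governs the growth when the outermost fixed modes lie on the unit circle.

## Appendix

This appendix proves the three lemmas on analytic matrix functions used above. For $\tau\in(-1,1)$ and a real orthogonal projection $E$, define
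$$
b_\tau(t)=\frac{t-\tau}{1-\tau t},\qquad \Theta_{\tau,E}=E+b_\tau(I-E).
$$
This matrix is unitary on the unit circle, so conjugation by it preserves the boundary norm.

The range and kernel of an analytic projection on a disc have analytic bases [17, §II.4.2]. They can be taken real when the projection is real.

**Lemma A.1.** *Let $X\in\mathcal A$, let $\tau\in(-1,1)$, and let $x_0$ be a real eigenvalue of $X(\tau)$. Suppose that the eigenvalues of $X(t)$ tending to $x_0$ are $x_0+O(|t-\tau|^k)$. Then $X$ can be replaced by an element of $\mathcal A$, with the same norm and characteristic polynomial, whose corresponding spectral block is $x_0I+O((t-\tau)^k)$. The complementary block at $\tau$, and the matrix near every other point, are unchanged up to similarity.*

*Proof.* Near $\tau$, the Riesz projection gives a real analytic similarity
$$
R_0^{-1}XR_0=\operatorname{diag}\big(x_0I+(t-\tau)^kY,\ Z\big),
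$$
where $Y$ is meromorphic with bounded eigenvalues. Its characteristic polynomial is therefore analytic.

Consider the module generated by the columns of $I,Y,Y^2,\dots$ over the real analytic germs at $\tau$. It is $Y$-invariant, and it is finitely generated by Cayley–Hamilton. It is torsion-free over a principal ideal domain, so it has a basis $R_1$. Then $R_1^{-1}YR_1$ is analytic.

Let $R$ be $R_0\operatorname{diag}(R_1,I)$, multiplied by a power of $t-\tau$ that makes it analytic. If $R(\tau)$ is singular, let $E$ project onto its range. Then $\Theta_{\tau,E}^{-1}R$ is analytic and its determinant vanishes to lower order. Repeating gives $R=\Theta R'$, with $\Theta$ a product of such factors and $R'(\tau)$ invertible. The matrix $\Theta^{-1}X\Theta$ is similar to $R^{-1}XR$ near $\tau$ and to $X$ elsewhere. It has the stated properties. ∎

**Lemma A.2.** *Fix distinct $t_0,\dots,t_h\in(-1,1)$. Let $0<\alpha\le1/2$ be such that the closed discs $|t-t_i|\le\alpha$ are disjoint and lie in the open unit disc. Suppose that on these discs the $d\times d$ function $X\in\mathcal A$ has no eigenvalue on the circle $|x-1|=\eta$.*

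*Then there is $X'\in\mathcal A$, with the same norm and similar to $X$ near every point, such that the following holds for each $i$. Orthonormal bases of the spectral subspaces of $X'(t_i)$ inside and outside the circle together form a matrix with $|\det|\ge\alpha^C$. The constant $C$ depends only on $h$ and $d$.*

*Proof.* On the $i$th disc, choose real analytic bases $F_i$ and $G_i$ of the two spectral subspaces. Write $|F|=\det(F^*F)^{1/2}$, which is the norm of the exterior product of the columns. The determinant in the statement has modulus $e^{-\sigma_i}$, where
$$
\sigma_i=\log\frac{|F_i(t_i)|\,|G_i(t_i)|}{|\det[F_i\ \ G_i](t_i)|}\ge0.
$$
Define the potential
$$
\Phi=\sum_{j=0}^h\left(\max_{|t-t_j|=\alpha}\log|F_j(t)|+\log\frac{|G_j(t_j)|}{|\det[F_j\ \ G_j](t_j)|}\right).
$$
The maximum principle gives $\Phi\ge\sum_j\sigma_j\ge0$.

A *step at $t_i$* is defined as follows. Let $E$ project onto the range of $F_i(t_i)$, and let $\Theta=\Theta_{t_i,E}$. Replace $X$ by $\Theta^{-1}X\Theta$. Multiply all the bases by $\Theta^{-1}$, and multiply $G_i$ additionally by $b_{t_i}$.

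The new $F_i$ and $G_i$ are analytic, and $\det[F_i\ \ G_i]$ is unchanged. In these bases the new matrix has the same diagonal blocks as before. It therefore lies in $\mathcal A$, has the same norm, and is similar to the old matrix near every point.

The step replaces $G_i(t_i)$ by $(I-E)G_i(t_i)$, which multiplies $|G_i(t_i)|$ by exactly $e^{-\sigma_i}$. On all the boundary circles and at the other centers, $\|\Theta^{-1}\|\le2/\alpha$ and $|\det\Theta^{-1}|\ge1$. Hence
$$
\Phi_{\rm new}\le\Phi+2(h+1)d\log(2/\alpha)-\sigma_i.
$$
Perform a step whenever some $\sigma_i$ exceeds $1+2(h+1)d\log(2/\alpha)$. Each step lowers the nonnegative potential by at least one, so the process stops. At that point every $\sigma_i$ is at most $C\log(1/\alpha)$. ∎

**Lemma A.3.** *Let analytic matrix germs $g_v$ be given at finitely many points of the closed disc, symmetrically under conjugation. Suppose that each $g_v(v)$ is invertible, with positive determinant when $v$ is real. For every $\ell\ge1$, there is $g$, invertible in $\mathcal A$, with $g=g_v+O((w-v)^\ell)$ at each point.*

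*If $\ell=1$ and $\|g_v(v)^{\pm1}\|\le\kappa$, then $g$ can be chosen with $\|g^{\pm1}\|_\infty\le(2\kappa)^C$, where $C$ depends only on the points.*

*Proof.* Polar decomposition gives $g_v(v)=e^{Y_v}e^{Z_v}$, with $Y_v$ skew-Hermitian, $Z_v$ Hermitian, $\|Y_v\|\le\pi$ and $\|Z_v\|\le\log\kappa$. These matrices can be chosen symmetrically under conjugation, and real at real points because the determinants there are positive.

Let $Y$ and $Z$ be their Lagrange interpolants. Then $\tilde g=e^Ye^Z$ settles the case $\ell=1$, including the bound. For larger $\ell$, take $g=\tilde g\,e^W$, where $W$ is the Hermite interpolant of the germs $\log(\tilde g^{-1}g_v)$. ∎
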